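# A Short Convergence Proof for Event Triggered Voltage Control under Linearized Power Flow

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Magnússon, Fischione and Li state three convergence bounds for event triggered voltage control under linearized power flow, for zero, constant and time varying thresholds. We treat all three cases with one elementary inequality and one telescoping sum, without differentiating the dual function. The zero threshold bound is recovered exactly. The other two bounds are false as printed, as we show on a single bus, and we prove replacements for all of the original step-sizes. For a constant threshold, the error floor of the averaged injections is linear in the threshold. For square summable thresholds, the averages converge at the rate $\mathcal O(1/\sqrt t)$ once one triggering test is repaired. We also recover the two printed bounds in parameter ranges that are the best possible up to constant factors.

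## 1 INTRODUCTION

In the DIST-ETVC algorithm of [1], each inverter bus keeps a price for its voltage constraint and broadcasts it only after it has moved by more than a threshold. The main theorem of [1], its Theorem 1, bounds the distance from the resulting reactive powers to the optimum. The proof differentiates the dual function and shows that its gradient is Lipschitz. It then invokes rate theorems for exact [2] and inexact [3] proximal gradient methods, and converts dual accuracy into primal accuracy as in [4].

Smoothness of the dual function also underlies related analyses with exact [5] and inexact [6–8] updates. Two works are closer to ours. Devolder, Glineur and Nesterov [9] show that evaluating a Lipschitz gradient at a shifted point costs only a quadratic error. Yu and Neely [10, Lemma 4] work directly with the Lagrangian and cancel the multiplier increment against strong convexity. This bounds the cost and constraint violation of the averaged iterates, but for the dual rate they return to smoothness [10, Lemmas 7 and 8].

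The purpose of this paper is to remove the smoothness argument and the rate theorems. We carry out the cancellation of [10] with an outdated price and with arbitrary primal and dual comparison points, in the style of the gap inequalities of [11]. Summing the result controls two nonnegative series at once. One gives the last iterate bound. The other measures the powers actually injected and gives both averaged bounds. The proof occupies Sections 5.1 and 5.2. Its only external input is the existence of a Lagrange multiplier, which the statement itself requires.

The individual devices are classical. Tracking the distance to an optimal multiplier comes from the analysis of Uzawa's method [12], the two test points come from [2], and Eq. (6b) is the estimate of [4]. Our contribution is their short combination, together with the corrections that the theorem of [1] turns out to need.

### 1.1 Notation

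Vectors carry the Euclidean norm. The matrix norm $\|X\|$ is the Frobenius norm, as in [1], although the spectral norm works equally well. We write $[\cdot]_+$ for the componentwise positive part and $[z]_l^h$ for the projection of $z$ onto $[l,h]$.

## 2 SYSTEM MODEL AND PROBLEM FORMULATION

There are $I$ inverter buses with reactive powers $q\in\mathcal Q=[\underline q,\bar q]\subset\mathbb R^I$. Their squared voltage magnitudes follow the linearized model $v(q)=Xq+d$, where $X\ne0$ is symmetric. The control problem is

$$
\begin{aligned}
\underset{q\in\mathcal Q}{\text{minimize}}\quad & C(q):=\sum_{i=1}^I\Big(\frac{a_i}{2}q_i^2+b_iq_i+c_i\Big)\\
\text{subject to}\quad & g(q):=\big(\underline v-v(q),\ v(q)-\bar v\big)\le0 .
\end{aligned}\tag{1}
$$

Throughout, Problem (1) is feasible and $a:=\min_i a_i>0$. Its solution is $q^*$ and its value is $C^*$. For $\lambda=(\underline\lambda,\bar\lambda)\in\mathbb R^{2I}$, put

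$$
\mathcal L(q,\lambda)=C(q)+\lambda^Tg(q),\qquad D(\lambda)=\min_{q\in\mathcal Q}\mathcal L(q,\lambda),\qquad P\lambda=\underline\lambda-\bar\lambda .
$$

Note that $\|P\lambda\|^2\le2\|\lambda\|^2$. Since the constraints are affine, the Karush–Kuhn–Tucker theorem provides $\lambda^*\ge0$ with $D(\lambda^*)=C^*$. We fix any such $\lambda^*$.

The response of the buses to a price $p\in\mathbb R^I$ is

$$
K(p)=\operatorname*{argmin}_{q\in\mathcal Q}\big\{C(q)-p^TXq\big\},\qquad K_i(p)=\Big[\frac{(Xp)_i-b_i}{a_i}\Big]_{\underline q_i}^{\bar q_i}.\tag{2}
$$

Up to a term independent of $q$, $\mathcal L(q,\lambda)$ equals $C(q)-(P\lambda)^TXq$. Hence $K(P\lambda)$ minimizes $\mathcal L(\cdot,\lambda)$ over $\mathcal Q$, and $q^*=K(P\lambda^*)$.

## 3 ALGORITHM: EVENT TRIGGERED OPTIMAL VOLTAGE CONTROL

We write $p$ for the local prices and $\hat p$ for the last broadcast prices, called $\lambda_i^{\rm Local}$ and $\lambda_i$ in [1]. The parameters are a step-size $\gamma>0$ and thresholds $\mathrm{ET}(t)\ge0$.

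**DIST-ETVC Algorithm [1]**

**STEP 1 Initialization:** $t=0$, $\lambda(0)=0$ and $p(0)=\hat p(0)=0$.

**STEP 2 Local Control:** $q(t)=K(\hat p(t))$.

**STEP 3 Local Measurement and Computation:** $\lambda(t+1)=[\lambda(t)+\gamma g(q(t))]_+$ and $p(t+1)=P\lambda(t+1)$.

**STEP 4 Event Triggered Communication:** Bus $i$ stays silent, so that $\hat p_i(t+1)=\hat p_i(t)$, if

- (T1) $p_i(t+1)=p_i(t)=0$, or
- (T2) $|p_i(t+1)-\hat p_i(t)|\le\mathrm{ET}(t)$.

Otherwise it broadcasts $\hat p_i(t+1)=p_i(t+1)$.

**STEP 5** Increase $t$ and repeat from Step 2.

Test (T1) can leave an outdated nonzero price in force forever. The *repaired trigger* replaces it by $p_i(t+1)=\hat p_i(t)=0$, which is a special case of (T2). The price error $e(t)=\hat p(t)-p(t)$ then satisfies $|e_i(t+1)|\le\mathrm{ET}(t)$, so

$$
e(0)=0,\qquad \|e(t+1)\|\le\sqrt I\,\mathrm{ET}(t).\tag{3}
$$

Silence under (T1) leaves $e_i$ unchanged. For the original trigger, Eq. (3) therefore holds with $\max_{s\le t}\mathrm{ET}(s)$ in place of $\mathrm{ET}(t)$. In particular, constant thresholds need no repair.

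## 4 MAIN CONVERGENCE RESULTS

### 4.1 Main Results

Let $L=4\|X\|^2/a$ and $\bar q(t)=\frac1t\sum_{\tau=1}^tq(\tau)$, as in [1].

**THEOREM 1 (CONSTANT STEP-SIZE).** *In the setting of Section 2, let $\gamma\in(0,1/L)$ and $t\ge1$.*

*a) If $\mathrm{ET}\equiv0$, then with either trigger*
$$\|q(t)-q^*\|\le\frac{\|\lambda^*\|}{\sqrt{a\gamma t}}.$$

*b) If $\mathrm{ET}\equiv\kappa$, then with either trigger*
$$\|\bar q(t)-q^*\|\le\frac{\|\lambda^*\|}{\sqrt{a\gamma t}}+\frac{\sqrt{2I}\,\|X\|}{a}\,\kappa .$$

*c) For arbitrary thresholds and the repaired trigger,*
$$\|\bar q(t)-q^*\|^2\le\frac{\|\lambda^*\|^2}{a\gamma t}+\frac{2I\|X\|^2}{a^2t}\sum_{\tau=0}^{t-1}\mathrm{ET}(\tau)^2 .$$
*For the original trigger, the same holds with $\max_{s\le\tau}\mathrm{ET}(s)$ in place of $\mathrm{ET}(\tau)$.*

PROOF. Given in Section 5.2. □

Part a) is exactly part a) of [1, Theorem 1]. With the repaired trigger, part c) gives the rate $\mathcal O(1/\sqrt t)$ for square summable thresholds. For $\mathrm{ET}(t)=\mathcal O(1/t)$, this removes the factor $\log t$ found in [1].

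The bounds printed in parts b) and c) of [1, Theorem 1] are

$$
\|\bar q(t)-q^*\|\le\frac{\|\lambda^*\|}{\sqrt{a\gamma t}}+\frac{2\|X\|\sqrt I}{\sqrt a}\sqrt\kappa,\tag{4b}
$$

$$
\|\bar q(t)-q^*\|\le\frac{\|\lambda^*\|+2A(t)}{\sqrt{a\gamma t}},\qquad A(t)=\frac{L\sqrt I}{\gamma}\sum_{\tau=1}^t\mathrm{ET}(\tau).\tag{4c}
$$

Neither is true without restriction. The next two results show how much of each can be kept.

**THEOREM 2 (PRINTED CONSTANTS).** *In the setting of Section 2, let $\gamma\in(0,1/L)$ and $t\ge1$.*

*i) If $\mathrm{ET}\equiv\kappa\le2a$, then Eq. (4b) holds with either trigger.*

*ii) For arbitrary thresholds and the repaired trigger, Eq. (4c) holds with $\gamma^2A(t)$ in place of $A(t)$. In particular, it holds as printed when $\gamma\le1$.*

PROOF. Given in Section 5.3. □

**PROPOSITION 1 (THE RESTRICTIONS ARE NEEDED).** *Each of the following occurs for a feasible problem with $I=1$ and $\gamma L=4/5$.*

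*i) For any given $a>0$ and $\kappa>256a$, Eq. (4b) fails with either trigger.*

*ii) For any given $\gamma\ge12$, Eq. (4c) fails with either trigger.*

*iii) With the original trigger, $\bar q(t)$ does not converge to $q^*$, although $\gamma\le 1$ and $\mathrm{ET}$ is nonincreasing and eventually zero.*

PROOF. Given in Appendix A. □

The simulations of DIST-ETVC in [1] use $a=1$ and $\kappa=0.5$, which satisfy $\kappa\le2a$. The correction in Theorem 2 ii) moves $\gamma$ from the denominator of $A(t)$ to its numerator.

### 4.2 Improved Convergence

The same inequality also yields the accelerated rate of [1, Theorem 3]. With zero thresholds, that variant starts from $\mu(0)=\lambda(1)=0$ and $\alpha_1=1$, and iterates

$$
\mu(t)=\big[\lambda(t)+\gamma g(K(P\lambda(t)))\big]_+,\qquad \alpha_{t+1}=\frac{1+\sqrt{1+4\alpha_t^2}}2,
$$
$$
\lambda(t+1)=\mu(t)+\frac{\alpha_t-1}{\alpha_{t+1}}\big(\mu(t)-\mu(t-1)\big).
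$$

**THEOREM 3 (ACCELERATION).** *In the setting of Section 2, if $\gamma\in(0,1/L)$ and $t\ge1$, then*
$$\|K(P\mu(t))-q^*\|\le\frac{2\|\lambda^*\|}{\sqrt{a\gamma}\,(t+1)}.$$

PROOF. Given in Section 5.4. □

## 5 CONVERGENCE ANALYSIS

### 5.1 Duality Theory

We rely on one fact. If $x$ minimizes, over a convex set, a quadratic $f$ whose Hessian has all eigenvalues at least $m$, then every $y$ in that set satisfies

$$
f(y)\ge f(x)+\frac m2\|y-x\|^2.\tag{5}
$$

This holds because the linear term in the expansion of $f$ at $x$ is nonnegative.

Let $G(\lambda)=C^*-D(\lambda)$. Applying Eq. (5) to $\mathcal L(\cdot,\lambda^*)$ and to $\mathcal L(\cdot,\lambda)$, and using $g(q^*)\le0$, gives

$$
\frac a2\|q-q^*\|^2\le\mathcal L(q,\lambda^*)-C^*\qquad(q\in\mathcal Q),\tag{6a}
$$
$$
\frac a2\|K(P\lambda)-q^*\|^2\le\mathcal L(q^*,\lambda)-D(\lambda)\le G(\lambda)\qquad(\lambda\ge0).\tag{6b}
$$

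**LEMMA 1.** *Let $0<\gamma\le1/L$, $\lambda\in\mathbb R^{2I}$ and $e\in\mathbb R^I$. Put $q=K(P\lambda+e)$ and $\lambda^+=[\lambda+\gamma g(q)]_+$. Then for all $\nu\ge0$,*

$$
\mathcal L(q,\nu)-D(\lambda^+)\le\frac{\|\lambda-\nu\|^2-\|\lambda^+-\nu\|^2}{2\gamma}+\frac L4\|e\|^2 .
$$

PROOF. The point $\lambda^+$ minimizes $\frac1{2\gamma}\|\nu-\lambda\|^2-\mathcal L(q,\nu)$ over $\nu\ge0$. By Eq. (5),

$$
\mathcal L(q,\nu)-\mathcal L(q,\lambda^+)\le\frac{\|\lambda-\nu\|^2-\|\lambda^+-\nu\|^2-\|\lambda^+-\lambda\|^2}{2\gamma}.
$$

Let $w=P(\lambda^+-\lambda)-e$. By Eq. (2), the point $q$ minimizes $\mathcal L(y,\lambda^+)+w^TXy$ over $y\in\mathcal Q$. By Eq. (5) again, for every $y\in\mathcal Q$,

$$
\begin{aligned}
\mathcal L(q,\lambda^+)-\mathcal L(y,\lambda^+)&\le w^TX(y-q)-\frac a2\|y-q\|^2\\
&\le\frac{\|X\|^2}{2a}\|w\|^2\le\frac L2\|\lambda^+-\lambda\|^2+\frac L4\|e\|^2 .
\end{aligned}
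$$

Add the two inequalities, use $L\le1/\gamma$, and maximize over $y$. □

### 5.2 Proof of Theorem 1

Write $u(\tau)=q(\tau)-q^*$. Apply Lemma 1 with $\nu=\lambda^*$ to iterations $0,\dots,n$, use Eq. (6a), and sum:

$$
\sum_{\tau=0}^n\Big(\frac a2\|u(\tau)\|^2+G(\lambda(\tau+1))\Big)\le\frac{\|\lambda^*\|^2-\|\lambda(n+1)-\lambda^*\|^2}{2\gamma}+\frac L4\sum_{\tau=1}^n\|e(\tau)\|^2.\tag{7}
$$

Every term on the left is nonnegative, by Eq. (6b).

**Case a):** Here $e\equiv0$, so $\mathcal L(q(\tau),\lambda(\tau))=D(\lambda(\tau))$. Lemma 1 with $\nu=\lambda(\tau)$ shows that $G(\lambda(\tau))$ is nonincreasing. Use Eq. (6b), and keep only the $G$ terms in Eq. (7) with $n=t-1$:

$$
\frac a2\|u(t)\|^2\le G(\lambda(t))\le\frac1t\sum_{\tau=1}^tG(\lambda(\tau))\le\frac{\|\lambda^*\|^2}{2\gamma t}.
$$

**Cases b) and c):** Keep only the $u$ terms in Eq. (7) with $n=t$:

$$
\|\bar q(t)-q^*\|^2\le\frac1t\sum_{\tau=1}^t\|u(\tau)\|^2\le\frac{\|\lambda^*\|^2}{a\gamma t}+\frac{2\|X\|^2}{a^2t}\sum_{\tau=1}^t\|e(\tau)\|^2 .
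$$

Eq. (3) and its version for the original trigger give c). Setting $\mathrm{ET}\equiv\kappa$ and taking square roots gives b). □

### 5.3 Proof of Theorem 2

Part i) follows from Theorem 1 b), because $\sqrt2\,\kappa/a\le2\sqrt{\kappa/a}$ when $\kappa\le2a$.

For part ii), Eq. (2) shows that $K$ is Lipschitz with constant $\|X\|/a=\sqrt{L/(4a)}$. Since $g(q^*)\le0$, iteration $s$ raises each of the nonnegative numbers $\underline\lambda_i,\bar\lambda_i$ by at most $\gamma|(Xu(s))_i|$. As $\hat p_i(\tau)$ is a current or earlier value of $p_i$, it follows that

$$
\max\{\|p(\tau)\|,\|\hat p(\tau)\|\}\le\gamma\|X\|\sum_{s<\tau}\|u(s)\|.\tag{8}
$$

**Case $\gamma Lt\le1$:** Let $M=\max_{0\le\tau\le t}\|u(\tau)\|$. From $u(\tau)=K(\hat p(\tau))-K(P\lambda^*)$ and Eq. (8), we get $M\le\sqrt{L/(2a)}\,\|\lambda^*\|+M/4$. Hence

$$
\|\bar q(t)-q^*\|\le M\le\sqrt{L/a}\,\|\lambda^*\|\le\frac{\|\lambda^*\|}{\sqrt{a\gamma t}}.
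$$

**Case $\gamma Lt>1$:** Put $\tilde q(1)=q(1)$ and $\tilde q(\tau)=K(p(\tau))$ for $\tau\ge2$, and let

$$
V(\tau)=\Big(\|\lambda(\tau+1)-\lambda^*\|^2+a\gamma\sum_{s=1}^\tau\|\tilde q(s)-q^*\|^2\Big)^{1/2}.
$$

Each $e_i(1)$ is $0$ or $-p_i(1)$, so Eq. (8) gives $\frac L4\|e(1)\|^2\le\frac a2\|u(0)\|^2$. Eq. (7) with $n=1$ then yields $V(1)\le\|\lambda^*\|$.

For $\tau\ge2$, let $\tilde\lambda=[\lambda(\tau)+\gamma g(\tilde q(\tau))]_+$. Lemma 1 with $e=0$ and $\nu=\lambda^*$, together with Eqs. (6a) and (6b), gives

$$
\|\tilde\lambda-\lambda^*\|^2+a\gamma\|\tilde q(\tau)-q^*\|^2\le\|\lambda(\tau)-\lambda^*\|^2 .
$$

By the triangle inequality,

$$
V(\tau)-V(\tau-1)\le\|\lambda(\tau+1)-\tilde\lambda\|\le\sqrt2\,\gamma\|X\|\,\|q(\tau)-\tilde q(\tau)\|\le\gamma L\|e(\tau)\|.
$$

Thus $V(t)\le\|\lambda^*\|+B$, where $B=\gamma L\sum_{\tau=2}^t\|e(\tau)\|\le\gamma^2A(t)$ by Eq. (3). Finally, the Cauchy–Schwarz inequality and the Lipschitz bound on $K$ give

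$$
\|\bar q(t)-q^*\|\le\frac{V(t)}{\sqrt{a\gamma t}}+\frac{\|X\|}{at}\cdot\frac B{\gamma L}=\frac1{\sqrt{a\gamma t}}\Big(V(t)+\frac B{2\sqrt{\gamma Lt}}\Big)\le\frac{\|\lambda^*\|+2B}{\sqrt{a\gamma t}}.\qquad\square
$$

### 5.4 Proof of Theorem 3

We use the potential of [2]. Set $\alpha_0=0$, so that $\alpha_t^2-\alpha_t=\alpha_{t-1}^2$ and $\alpha_t\ge(t+1)/2$ for $t\ge1$. Let $z(t)=\alpha_t\lambda(t)-(\alpha_t-1)\mu(t-1)$. Then $z(1)=0$ and $z(t+1)=\alpha_t\mu(t)-(\alpha_t-1)\mu(t-1)$.

Apply Lemma 1 at $\lambda(t)$ with $e=0$ and $\nu=(1-1/\alpha_t)\mu(t-1)+\lambda^*/\alpha_t$. Because $\mathcal L$ is affine in the multiplier, $\mathcal L(q,\nu)\ge C^*-(1-1/\alpha_t)G(\mu(t-1))$. After multiplication by $\alpha_t^2$, the lemma gives

$$
\alpha_t^2G(\mu(t))-\alpha_{t-1}^2G(\mu(t-1))\le\frac{\|z(t)-\lambda^*\|^2-\|z(t+1)-\lambda^*\|^2}{2\gamma}.
$$

Summing yields $\alpha_t^2G(\mu(t))\le\|\lambda^*\|^2/(2\gamma)$, and Eq. (6b) completes the proof. □

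## 6 CONCLUSIONS

Under linearized power flow, the control update and the multiplier update of DIST-ETVC each minimize a quadratic. Adding their two optimality inequalities and summing over time gives the last iterate bound of [1], and corrected averaged bounds, for every $\gamma\in(0,1/L)$. The printed averaged bounds hold for $\kappa\le2a$ and, with the repaired trigger, for $\gamma\le1$, respectively. Restrictions of this kind cannot be avoided.

## A PROOF OF PROPOSITION 1

For $a,x,r>0$, take $I=1$ and

$$
X=x,\quad C(q)=\frac a2q^2,\quad \mathcal Q=[-10r,10r],\quad \underline v=d+xr,\quad \bar v=d+10xr,\quad \gamma=\frac a{5x^2}.
$$

Then $\gamma L=4/5$ and $q^*=r$. The unique multiplier is $\lambda^*=(R,0)$ with $R=ar/x$. Along the iteration $\bar\lambda$ stays zero. Until the first broadcast, $q(t)=0$ and $p(t)=tR/5$.

**Proof of i) and ii):** Let $\mathrm{ET}\equiv\kappa=4R$. Any prescribed positive $a$, $\gamma$ and $\kappa$ can be realized by choosing $x$ and then $r$. With either trigger, $q(1)=\dots=q(20)=0$, so $|\bar q(20)-q^*|=r$. At $t=20$, the right sides of Eqs. (4b) and (4c) are

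$$
r\Big(\frac12+8\sqrt{\frac a\kappa}\Big)\qquad\text{and}\qquad r\Big(\frac12+\frac{64}{\gamma^2}\Big).
$$

These are smaller than $r$ when $\kappa>256a$ and when $\gamma\ge12$, respectively.

**Proof of iii):** Take $a=x=r=1$, so that $\gamma=1/5$ and $p(t+1)=[p(t)+(1-q(t))/5]_+$. Let $\mathrm{ET}(t)=6$ for $t\le28$, $\mathrm{ET}(t)=3$ for $29\le t\le43$, and $\mathrm{ET}(t)=0$ afterwards.

The first broadcast is $\hat p(30)=6$. The local price then takes the values $5,4,3,2$, and the second broadcast is $\hat p(34)=2$. Next it falls by $1/5$ per iteration until $p(44)=0$, while (T2) keeps the bus silent. From then on $p(t)=0$, and (T1) keeps the bus silent forever. Thus $q(t)=2$ for all $t\ge34$, and $\bar q(t)\to2\ne1=q^*$. □
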